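# The Exact Cost of Whitening in Transfer Learning for Moderate-Dimensional Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error formula of Lyu, Guo and Liu (2026) for ridge-regularized robust transfer assumes an identity predictor covariance, while their application whitens each study separately. We determine how much benefit of transfer can be guaranteed when the whitening matrix must be learned. We observe $m$ Gaussian target predictors with an arbitrary unknown covariance, of which $n$ have responses, with $p/n\to\kappa$ and $p/m\to\omega$. The error law is known and satisfies regularity and monotonicity conditions that admit the Gaussian and Cauchy laws. For $\omega<1$ we find the exact limiting minimax prediction risk. In whitened coordinates, a known source coefficient of norm $a$ and an orthogonal discrepancy of norm at most $h$ enter only through $h^2+\omega a^2$. Even a perfect source therefore leaves at least a fraction $\omega$ of the single-study minimax risk. For $\omega\ge1$, the zero estimator is asymptotically minimax. The upper bound rests on an exactly unbiased estimator of the whitening matrix, with an error bound free of the condition number.

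**Keywords:** Minimax risk; Moderate dimension; Robust regression; Transfer learning; Whitening

## 1 Introduction

Related studies often record the same quantities with different instruments, so their predictors have different covariance matrices. A common remedy is to multiply each study by the inverse square root of its own sample covariance before transferring a fitted model. This operation underlies correlation alignment (Sun et al., 2016) and Euclidean alignment (He and Wu, 2020). When the dimension is comparable to the sample size, its error is not negligible.

Lyu, Guo and Liu (2026) bring this issue into focus. Their Trans-RR procedure corrects a source fit $\hat w$ by a robust ridge regression on the target. Building on El Karoui (2018), they show that, for identity covariance, the source affects the limiting error only through $\|\beta_0-\hat w\|$. A perfect source can then drive the error to zero, however large its coefficient and however few the target observations. Their data analysis whitens two spectrometers separately, and they leave general covariance as an open direction.

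Existing lower bounds for transfer mostly concern rates; see Li et al. (2022), Chakraborty and Maity (2026) and Shabanzadeh et al. (2026). Exact constants are available for a single study. With known covariance, Dicker (2016) found the minimax risk for Gaussian errors, Bean et al. (2013) found optimal losses for log-concave errors, and Barbier et al. (2019) found Bayes risks for generalized linear models. With unknown covariance, Dicker (2011) computed the risk of optimally shrunken least squares, and Mourtada (2022) found the minimax risk for unrestricted coefficients. Whitening rules are reviewed by Kessy et al. (2018), and they can be combined with covariance shrinkage (Ledoit and Wolf, 2020). To our knowledge, the value of a source coefficient specified in whitened coordinates has not been determined.

We make three contributions. First, for Gaussian predictors and the error laws of Assumption A, we derive the exact minimax risk as a function of the source norm, the discrepancy, and the numbers of labelled and unlabelled target observations. The lower bound applies to every transfer procedure and every source sample size, provided the source carries no information about the target covariance. Second, we construct a procedure that approaches this risk given the source coefficient. It uses two estimators for which we prove finite-sample bounds valid at every covariance. Third, we show that a positive risk floor persists at condition number at most 9, and that plug-in whitening of a perfect source can be worse than predicting zero.

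Section 2 describes the model and the procedure. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 discusses their limits. Proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the pseudoinverse, and $e_j$ for the coordinate vectors. Matrix square roots are symmetric and positive definite.

## 2 Methodology

### 2.1 Problem setup

Let $z_1,\dots,z_m$ be independent $N(0,I_p)$ vectors. The target study provides
$$x_i=\Sigma^{1/2}z_i\quad(i\le m),\qquad y_i=z_i^\top\beta_0+\epsilon_i\quad(i\le n),\tag{1}$$
where $n\le m$ and $\Sigma\succ0$ is unknown. The matrices $X$ and $Z$ have rows $x_i^\top$ and $z_i^\top$. An estimator $\hat b$ predicts by $x^\top\hat b$ and has loss
$$L=\|\Sigma^{1/2}\hat b-\beta_0\|^2 .$$
This is its mean squared error for the regression function at a new predictor. If $\Sigma$ were known, whitening would give the model and loss of Lyu et al. (2026) with Gaussian design.

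The source coefficient, in the source's own whitened coordinates, is $w_0=au$, where $a\ge0$ and $\|u\|=1$. We give $w_0$ to the statistician. A source sample whose law does not involve $(\Sigma,\beta_0)$ is then only independent randomization, so our lower bounds also cover procedures that use it.

Let $\omega=\lim p/m$ and define
$$D^2=h^2+\omega a^2,$$
$$\mathcal B_0=\{au+\delta:\ \delta\perp u,\ \|\delta\|\le h\},\qquad \mathcal B_1=\{\beta:\ \|\beta\|^2-(1-\omega)(u^\top\beta)^2\le D^2\}.$$
Then $\mathcal B_0\subset\mathcal B_1$. The minimax risk over a class $\mathcal B$ is
$$\mathcal R_n(\mathcal B)=\inf_{\hat b}\ \sup_{\Sigma\succ0,\ \beta_0\in\mathcal B}\mathrm E L .$$

### 2.2 A transfer algorithm with unbiased whitening

Suppose $\omega<1$ and put $\nu=m-p+1$. For $k>0$ let $\tilde X=X+\sqrt k\,G$, where $G$ has independent standard normal entries. Write $\mathrm E_G$ for expectation over $G$ alone, and define
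$$M=\frac{\nu-2}{\pi}\int_0^\infty \mathrm E_G\big[(\tilde X^\top\tilde X)^{-1}\big]\frac{dk}{\sqrt k},\qquad H=\frac{\nu-2}{\pi}\int_0^\infty \mathrm E_G\big[\tilde X(\tilde X^\top\tilde X)^{-1}\big]\frac{dk}{\sqrt k}.\tag{2}$$
The matrix $M$ estimates $\Sigma^{-1/2}$, and $H$ estimates the latent design $Z$.

For the robust correction we use orthogonal approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Given $Y\in\mathbb R^n$ and an orthogonal projection $P$ on $\mathbb R^m$, set $c^0=0$ and iterate
$$g^r=\phi_r[Y+c^r]-c^r,\qquad c^{r+1}=(A_r-I)g^r,\qquad A_r=\alpha_{r1}P+\alpha_{r2}(I-P).\tag{3}$$
Here $\phi_r[Y+c]\in\mathbb R^m$ has entries $\phi_r(Y_i+c_i)$ for $i\le n$ and zeros elsewhere. The bounded score functions $\phi_r$ and the constants $\alpha_{rl}$ are specified in Section S.3.

**Algorithm 1.**

*Input:* the target data, the direction $u$, two finite grids, and $\lambda\in[0,1]$.

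*Step 1.* Set aside $n_0=\lceil\sqrt n\rceil$ labelled observations. Compute $M$, $H$ and $P=XX^+$ from the rest. For each $\alpha$ in the first grid, put
$$b^{(0)}=(1-\omega)\alpha Mu,\qquad b^{(1)}=\alpha X^+Hu .$$

*Step 2.* Draw a standard normal vector $\zeta$. For each $\tau$ in the second grid, run (3) for a fixed number of steps on $Y_i=y_i+(\tau P\zeta-Xb^{(1)})_i$. With $g$ the last iterate, put $b^{(2)}=b^{(1)}+X^+(g-\tau\zeta)$.

*Step 3.* Take as candidates all the vectors $\lambda b^{(0)}+(1-\lambda)b^{(2)}$, together with $0$.

*Step 4.* Fix $s_0>0$ with $\mathrm Ee^{\mathrm i s_0\epsilon_1}\ne0$. Output the candidate $b$ that maximizes $\big|n_0^{-1}\sum_i e^{\mathrm i s_0(y_i-x_i^\top b)}\big|$, where the sum is over the observations set aside.

Unlike Trans-RR, the algorithm converts the source twice. The vector $b^{(0)}$ is designed to predict at new points, whereas $b^{(1)}$ supplies the offset at the observed points. The added noise $\tau P\zeta$ brings the remaining signal to the size for which (3) is tuned.

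**Remark 1.** The upper bound below holds for any direction $u$ independent of the target data. It therefore applies conditionally on a source fit $\hat w$, with $u=\hat w/\|\hat w\|$.

## 3 Theoretical Results

### 3.1 Technical assumptions

Let $J(t)$ be the Fisher information for location of the error law convolved with $N(0,t)$.

**Assumption A.**

- **A1:** $p/n\to\kappa\in(0,\infty)$ and $p/m\to\omega\in(0,\kappa]$. The constants $a,h\ge0$ are fixed and not both zero.
- **A2:** The $\epsilon_i$ are i.i.d. and independent of $Z$. They have a known absolutely continuous density $f$, with $J(0)<\infty$ and $\mathrm E\log(1+|\epsilon_1|)<\infty$.
- **A3:** The function $t\mapsto tJ(t)$ is nondecreasing.

Neither symmetry nor a finite mean is required. Condition A3 holds for every self-decomposable law. Indeed, $tJ(t)$ is the Fisher information of $t^{-1/2}\epsilon_1+N(0,1)$, and for such laws decreasing $t$ amounts to adding independent noise. The Gaussian, Cauchy, Laplace and Student laws are examples; see Halgreen (1979) for the last.

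### 3.2 Asymptotic characterization of the minimax risk

**Theorem 1.** *Under A1–A3 with $\omega<1$, we have $\mathcal R_n(\mathcal B)\to R$ whenever $\mathcal B_0\subset\mathcal B\subset\mathcal B_1$. Here $R=R(D^2)$ is the unique positive solution of*
$$\boxed{\ \frac1R=\frac1{h^2+\omega a^2}+\frac{(1-\omega)J(R)}{\kappa-\omega RJ(R)}\ }\tag{4}$$
*For every $\varepsilon>0$, Algorithm 1 can be tuned, using only $(\varepsilon,D,\kappa,\omega,f)$, so that its worst risk over $\Sigma\succ0$ and $\beta_0\in\mathcal B_1$ is eventually at most $R+\varepsilon$.*

Setting $\omega=0$ in (4) gives the familiar known-covariance equation $1/R=1/h^2+J(R)/\kappa$, in which $a$ does not appear. Learning the whitening matrix turns a fraction $\omega$ of the squared source norm into discrepancy. For this term to be small relative to $h^2$, one needs $m\gg pa^2/h^2$. Thus a closer source needs more target predictors before its accuracy can be fully used.

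For Gaussian errors with variance $\sigma^2$ and $m=n$, equation (4) reads
$$\frac1R=\frac1{h^2+\kappa a^2}+\frac{1-\kappa}{\kappa\sigma^2}.$$
At $a=0$ this agrees with the risk of shrunken least squares in Dicker (2011).

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(a) For $a>0$, the limiting minimax risk is $R(a^2)$ when only $\|\beta_0\|\le a$ is known, and $R(\omega a^2)$ when $\beta_0=w_0$ is known. These satisfy $R(\omega a^2)\ge\omega R(a^2)$, and $R(\omega a^2)/R(a^2)\to\omega$ as $a\to0$.*

*(b) Over the ball $\|\beta_0-w_0\|\le h$, the limiting minimax risk is $R\{\omega(a+h)^2\}$ if $h\le\omega a/(1-\omega)$, and $R\{h^2+\omega a^2/(1-\omega)\}$ otherwise.*

The next bounds do not need A3.

**Theorem 2.** *Assume A1 and A2.*

*(a) If $\omega<1$, then $\liminf\mathcal R_n(\mathcal B_0)\ge\{D^{-2}+(1-\omega)J(0)/\kappa\}^{-1}$.*

*(b) If $\omega\ge1$, then $\mathcal R_n(\mathcal B_0)\to a^2+h^2$, the worst risk of $\hat b=0$.*

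*(c) Suppose $\beta_0=w_0$ is known and the eigenvalues of $\Sigma$ are restricted to $[4/9,4]$. At every sample size, the minimax risk is at least*
$$\frac{a^2(p-1)}{9\{4m+a^2J(0)n+\pi^2p\}}.$$

The following finite-sample result drives the upper bound.

**Proposition 1.** *Let $\nu\ge5$. The matrices $M$ and $X^+H$ are functions of $X^\top X$, and $H=XX^+H$. For every $\Sigma\succ0$:*

*(a) $\mathrm EM=\Sigma^{-1/2}$ and $\mathrm E(M\Sigma M)\preceq\dfrac{(m-1)(\nu-2)}{(\nu-1)(\nu-4)}I$.*

*(b) $\|H\|^2\le\nu-2$ almost surely, $\mathrm E(Z^\top H)=(\nu-2)I$, and $\mathrm{var}(\beta^\top Z^\top Hu)\le8m\|\beta\|^2$ for all $\beta$ and all unit $u$.*

**Remark 2.** Suppose $\omega<1$ and $\beta_0=w_0$. Part (a) shows that $(1-\omega)Mw_0$ has risk at most $\omega a^2+o(1)$ for every $\Sigma$, without using any response. Now consider the plug-in rule $\hat\Sigma^{-1/2}w_0$, where $\hat\Sigma=X^\top X/m$. This is Trans-RR on sample-whitened data with an exact source fit and an infinite target penalty. Its worst risk is at least
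$$a^2\{1-2(1-\omega)^{-1/2}+(1-\omega)^{-2}\}-o(1).$$
For $a>0$, the limit exceeds the null risk $a^2$ once $\omega>1-2^{-2/3}\approx0.37$.

## 4 Numerical Illustration

Take $\kappa=1$, standard normal errors and $\|\beta_0\|=1$, as in the Gaussian comparison experiment of Lyu et al. (2026). Equation (4) reduces to $R+(1-\omega)R^2=D^2$. The table lists limiting minimax risks calculated from this equation and Theorem 2(b).

| Target predictors available | No source | Perfect source |
|---|---|---|
| $m=n=p$ | 1 | 1 |
| $m=2p$ | 0.732 | 0.414 |
| $m=4p$ | 0.667 | 0.215 |
| $m=10p$ | 0.636 | 0.092 |
| limit as $\omega\to0$ | 0.618 | 0 |

The identity-covariance theory corresponds to the last row. Whitening from the labelled sample alone corresponds to the first.

## 5 Discussion

The guarantees of Lyu et al. (2026) cannot be carried over to an arbitrary unknown covariance by any whitening rule, loss or penalty. Theorem 1 identifies exactly what can replace them in our setting. Their data example has 163 predictors and 160 target training observations. Theorem 2(b) indicates that its good performance depends on further structure, such as similarity between the two covariance matrices. Our lower bounds do not cover models that assume such similarity.

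Three questions remain open here. The covariances behind the exact lower bound are very ill conditioned, and Theorem 2(c) does not give the sharp constant at a bounded condition number. We have not treated elliptical predictors. Finally, we have not quantified the additional loss from estimating the source coefficient and source covariance.

# Supplementary Material

## S.1 Preliminaries

Until Section S.6 we take $\omega<1$ and write
$$\varrho=\omega/\kappa=\lim n/m,\qquad \bar\omega=\omega/(1-\omega),\qquad V=D^2/\omega .$$
Every $\beta\in\mathcal B_1$ has $\|\beta\|^2\le V$. We use two standard facts.

**(F1)** We have $\Pr(\|Z\|>3\sqrt m)\to0$ and $\mathrm{tr}(Z^\top Z)^{-1}\to\bar\omega$ in $L_2$. Each fixed moment of $\|Z\|/\sqrt m$ and of $\sqrt m\|Z^+\|$ is eventually bounded.

**(F2)** Let the law of a pair $(x,x')$ in $\mathbb R^d$ be invariant under a common orthogonal transformation, and let $B$ be a fixed symmetric matrix. Given the Gram matrix of the pair, $x^\top Bx'$ has mean $x^\top x'\,\mathrm{tr}(B)/d$ and variance at most $C\|x\|^2\|x'\|^2\|B\|^2/d$.

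## S.2 Proof of Proposition 1

Let $M_k$ and $H_k$ be the two $\mathrm E_G$ terms in (2). We repeatedly use
$$\frac1\pi\int_0^\infty\frac{\sqrt s}{s+k}\frac{dk}{\sqrt k}=1\qquad(s>0).\tag{S.1}$$
For orthogonal $O_1,O_2$, replacing $X$ by $O_1XO_2$ sends $M_k$ to $O_2^\top M_kO_2$ and $H_k$ to $O_1H_kO_2$. Hence $M$ and $X^+H$ depend only on $X^\top X$. Taking $O_1=2XX^+-I$ and $O_2=I$ gives $H=XX^+H$. We may also assume $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$.

Fix $j$ and $k$. Subscripts $j$ and $-j$ select column $j$ and the remaining columns. Let $\Pi$ be the rank-$\nu$ projection orthogonal to the columns of $\tilde X_{-j}$. Listing coordinate $j$ first, block inversion gives
$$(\tilde X^\top\tilde X)^{-1}e_j=\frac{(1;\,-\tilde X_{-j}^+\tilde X_j)}{\|\Pi\tilde X_j\|^2},\qquad \tilde X(\tilde X^\top\tilde X)^{-1}e_j=\frac{\Pi\tilde X_j}{\|\Pi\tilde X_j\|^2}.\tag{S.2}$$

**Part (a).** The inverse Wishart mean gives $\mathrm EM_k=(\Sigma+kI)^{-1}/(\nu-2)$. Thus $\mathrm EM=\Sigma^{-1/2}$ by (S.1).

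Given $X$ and $\tilde X_{-j}$, the vector $\tilde X_{-j}^+G_j$ is centred and independent of $\Pi G_j$. We may therefore replace $\tilde X_j$ by $\sqrt{\sigma_j}Z_j$ in the first numerator of (S.2) without changing $M_ke_j$. Given $\tilde X_{-j}$, the new numerator is independent of $\|\Pi\tilde X_j\|^2\sim(\sigma_j+k)\chi^2_\nu$. Jensen's inequality and the inverse Wishart mean yield
$$\mathrm E\|\Sigma^{1/2}M_ke_j\|^2\le\frac{\sigma_j}{(\sigma_j+k)^2(\nu-2)(\nu-4)}\Big\{1+\frac1{\nu-1}\sum_{i\ne j}\frac{\sigma_i}{\sigma_i+k}\Big\}.$$
The expression in braces is at most $(m-1)/(\nu-1)$. Minkowski's inequality and (S.1) give the claimed bound for each diagonal entry of $\mathrm E(M\Sigma M)$. The off-diagonal entries vanish by changing the signs of columns of $X$.

**Part (b).** Let $\mu\in\mathbb R^\nu$ and $g\sim N(0,I_\nu)$. Symmetry, Stein's identity and the Poisson representation of the noncentral chi-square law give
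$$\mathrm E\frac{\mu+g}{\|\mu+g\|^2}=F(\|\mu\|^2)\frac{\mu}{\|\mu\|^2},\qquad F(\|\mu\|^2)=1-\mathrm E\frac{\nu-2}{\|\mu+g\|^2}=\mathrm E\frac{2K}{\nu-2+2K},$$
where $K\sim\mathrm{Poisson}(\|\mu\|^2/2)$. The function $F$ is increasing and concave, with $F(0)=0$ and $F(x)\le x/(\nu-2+x)$. By (S.2),
$$H_ke_j=\mathrm E_G\Big[F\big(\|\Pi X_j\|^2/k\big)\frac{\Pi X_j}{\|\Pi X_j\|^2}\Big].\tag{S.3}$$

To bound $\|H\|$ for a fixed $X$, we may assume its columns are orthogonal. Equivariance under reflection of each column shows that $H_ke_j$ is a multiple of $X_j$. Taking the inner product of (S.3) with $X_j$ gives
$$\|H_ke_j\|\le\frac{\|X_j\|}{\|X_j\|^2+(\nu-2)k}.$$
By (S.1), $H$ has orthogonal columns of norm at most $\sqrt{\nu-2}$.

Return to random $X$, and put $A=Z^\top H$. Since $\mathrm E(Z\mid\tilde X)=\tilde X(\Sigma+kI)^{-1}\Sigma^{1/2}$, we have $\mathrm E(Z^\top H_k)=\Sigma^{1/2}(\Sigma+kI)^{-1}$. Hence $\mathrm EA=(\nu-2)I$.

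Let $\chi=\|\Pi Z_j\|^2\sim\chi^2_\nu$ and $F_0=F(\sigma_j\nu/k)$. The properties of $F$ imply
$$|F(\sigma_j\chi/k)-F_0|\le F_0|\chi/\nu-1|,\qquad F_0\le\frac{\nu}{\nu-2}\,\frac{\sigma_j}{\sigma_j+k}.$$
For $i\ne j$, the vector $\Pi Z_j$ is standard normal on the range of $\Pi$, given $(\Pi,Z_i)$. Thus (S.3) and Jensen's inequality give
$$\mathrm{var}(Z_j^\top H_ke_j)\le\frac{2F_0^2}{\nu\sigma_j},\qquad \mathrm E(Z_i^\top H_ke_j)^2\le\frac m\nu\,\mathrm E\frac{F(\sigma_j\chi/k)^2}{\sigma_j\chi}\le\frac{3mF_0^2}{\nu^2\sigma_j}.$$
Minkowski's inequality now gives $\mathrm{var}(A_{jj})\le2\nu$ and $\mathrm EA_{ij}^2\le3m$. By sign symmetry, the variables $\sum_j\beta_ju_jA_{jj}$ and $\beta_iu_jA_{ij}+\beta_ju_iA_{ji}$, $i<j$, are pairwise uncorrelated. Their variances sum to at most $(2\nu+6m)\|\beta\|^2$. ∎

## S.3 The correction step

This section assumes A1–A3. Let $P_1=P$ be a uniformly random projection on $\mathbb R^m$ whose rank divided by $m$ tends to $\omega$. Put $P_2=I-P$, $\omega_1=\omega$ and $\omega_2=1-\omega$. For $v_1\ge v_2\ge0$ with $v_1>0$, *model $(v_1,v_2)$* is
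$$\xi\mid P\sim N(0,v_1P_1+v_2P_2),\qquad Y_i=\xi_i+\epsilon_i\quad(i\le n),$$
where $(P,Y)$ is observed.

### S.3.1 The scalar equation

Define $N(t)$ and $\Phi(N)$ by
$$N(t)=\frac1{\varrho J(t)}-t,\qquad \frac1{N+\Phi(N)}=\sum_{l=1}^2\frac{\omega_l}{N+v_l}.$$
Stam's inequality $1/J(t+s)\ge1/J(t)+s$ shows that $N(t)$ is nondecreasing, with $N(0)>0$. By A3, $N(t)/t$ is nonincreasing. In particular, $N$ is continuous on $(0,\infty)$.

With $\bar v=\omega_1v_1+\omega_2v_2$, we have
$$\Phi(N)=\frac{\bar vN+v_1v_2}{N+\omega_1v_2+\omega_2v_1}.$$
This is positive, nondecreasing and at most $\bar v$, and $\Phi(N)/N$ is strictly decreasing. Consequently $\Phi(N(t))/t$ is strictly decreasing, and $t=\Phi(N(t))$ has a unique positive solution $t_*$. Iteration from $\bar v$ converges to it. Both $t_*$ and $N_*=N(t_*)$ are continuous and nondecreasing in $(v_1,v_2)$.

In model $(v,0)$ the fixed-point equation is
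$$\frac1{t_*}=\frac1{\omega v}+\frac1{\bar\omega N_*}.\tag{S.4}$$
This is (4) with $D^2=\omega v$, so $t_*=R(\omega v)$.

We now specify (3). Start from $t_0=\bar v$. Let $W_r$ have the error law convolved with $N(0,t_r)$, and choose $\phi_r\in C_c^1(\mathbb R)$ with $\varrho\,\mathrm E\phi_r'(W_r)=1$. Set
$$N_r=\varrho\,\mathrm E\phi_r^2(W_r)-t_r,\qquad t_{r+1}=\Phi(N_r),\qquad \alpha_{rl}=\frac{N_r+t_{r+1}}{N_r+v_l}.$$
The formula $J=\sup_\phi(\mathrm E\phi')^2/\mathrm E\phi^2$ (Huber and Ronchetti, 2009, Chapter 4) shows that the infimum of $N_r$ over such functions is $N(t_r)$. With finitely many steps we can therefore make the last value, denoted $N'$, arbitrarily close to $N_*$.

### S.3.2 Behaviour of the iteration

**Lemma S.1.** *The last iterate $g$ of (3) satisfies $\|g\|\le C\sqrt m$ and is $C$-Lipschitz in $Y$, where $C$ depends only on the tuning. In model $(v_1,v_2)$, the vector $\eta=g-\xi$ satisfies*
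$$\|P_l\eta\|^2/m\to\omega_lN',\qquad \xi^\top P_l\eta/m\to0\qquad(l=1,2)$$
*in probability.*

*Proof.* The first sentence follows by induction. For the second we give the usual conditioning argument (Rangan et al., 2019), which here needs no moments of $\epsilon$.

Write $P=O\,\mathrm{diag}(I,0)\,O^\top$ with $O$ Haar distributed, and $\xi=Od^0$ with $d^0$ independent of $O$. Put $s^r=\xi+c^r$, $\eta^r=g^r-\xi$ and $\tilde A_r=O^\top A_rO$. The last matrix is deterministic and diagonal. The recursion becomes
$$s^r=Od^r,\qquad \eta^r=\phi_r[\epsilon+s^r]-s^r,\qquad q^r=O^\top\eta^r,\qquad d^{r+1}=\tilde A_rd^0+(\tilde A_r-I)q^r .$$
Following Berthier et al. (2020), temporarily add $\vartheta$ times a fresh standard normal vector to every $\eta^r$ and $d^{r+1}$. This makes the limiting Gram matrices below nonsingular.

We claim that, up to errors of norm $o_P(\sqrt m)$, the arrays $(s^0,s^1,\dots)$ and $(q^0,q^1,\dots)$ have i.i.d. centred Gaussian rows, independent of $\epsilon$, $d^0$ and the added vectors. This holds for $s^0$ by rotational invariance. Suppose it holds through $s^r$. The law of large numbers gives deterministic limits for the normalized Gram matrices. Gaussian integration by parts and $\varrho\,\mathrm E\phi_i'=1$ give
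$$(\eta^i)^\top s^j/m\to0\qquad(i,j\le r).$$
In the perturbed recursion, we rescale each $\phi_i$ by a factor tending to one as $\vartheta\to0$, so that this normalization holds at the perturbed variance.

Given the past, $O$ is Haar subject to $Od^j=s^j$ for $j\le r$ and $Oq^j=\eta^j$ for $j<r$. The projection of $\eta^r$ on the span of these images is $\sum_{j<r}\lambda_j\eta^j+o_P(\sqrt m)$, with deterministic $\lambda_j$. The matrix $O^\top$ sends the remaining component to a uniformly oriented vector in a subspace of bounded codimension. Hence $q^r$ equals $\sum_{j<r}\lambda_jq^j$ plus a constant multiple of a fresh standard normal vector, up to $o_P(\sqrt m)$.

The step to $s^{r+1}$ is the same, because $\sum_l\omega_l(\alpha_{il}-1)=0$ gives $(d^i)^\top q^j/m\to0$ for $i\le r+1$ and $j\le r$. This proves the claim.

The recursion is Lipschitz, so we may let $\vartheta\to0$. If $s^r$ has limiting coordinate variance $t_r$, then that of $q^r$ is $\varrho\,\mathrm E\phi_r^2-2t_r+t_r=N_r$. That of $s^{r+1}$ is
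$$\sum_l\omega_l\{\alpha_{rl}^2v_l+(\alpha_{rl}-1)^2N_r\}=t_{r+1}.$$
The law of large numbers on the two blocks of $(q^r,d^0)$ finishes the proof. ∎

### S.3.3 Optimality of the iteration

**Lemma S.2.** *In model $(v,0)$, put $\hat\xi=\mathrm E(\xi\mid P,Y)$ and $\mu=vN_*/(v+N_*)$. Then $\mathrm E\|\xi-\hat\xi\|^2/m\to\omega\mu$, and $\xi^\top(\xi-\hat\xi)/m\to\omega\mu$ in $L_2$.*

*Proof.* We use an area argument, as in Deshpande and Montanari (2014), along the path $(0,0)\to(v,0)\to(v,v)$. For $v_l>0$ define
$$j_{l,n}(v_1,v_2)=\frac{\mathrm E\|\mathrm E(P_l\xi\mid P,Y)\|^2}{mv_l^2},\qquad j_l(v_1,v_2)=\frac{\omega_l}{v_l+N_*}.$$
By Lemma S.1 and uniform integrability, the estimator $v_lP_lg/(v_l+N')$ of $P_l\xi$ has normalized risk tending to $\omega_lv_lN'/(v_l+N')$. Letting $N'\to N_*$ gives
$$\liminf j_{l,n}\ge j_l.\tag{S.5}$$

Next consider a signal $N(0,xI_d)$ observed through a fixed linear map with independent additive noise. Let $\iota(x)$ be the mutual information, assumed finite, and let $e(x)$ be the Bayes squared error. An additional observation of the signal in isotropic Gaussian noise only shifts the prior and reduces $x$. Thus $e$ is nondecreasing. The chain rule and the I-MMSE identity (Guo et al., 2005), applied to this additional observation, give
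$$\iota(v)-\iota(v')=\frac12\int_{v'}^v\frac{xd-e(x)}{x^2}\,dx\qquad(0<v'<v).\tag{S.6}$$

For one coordinate with noise $\epsilon_1$, the integrand is $J(x)$. In this case $\iota(0+)=0$. Indeed, A2 makes the entropies finite, and lower semicontinuity of relative entropy with respect to the Cauchy law makes the entropy upper semicontinuous at $x=0$.

In model $(v,v)$ the coordinates of $\xi$ are independent and independent of $P$. Therefore
$$\frac n2\int_0^vJ=I(\xi;Y\mid P)=I(P_1\xi;Y\mid P,P_2\xi)+I(P_2\xi;Y\mid P).$$
Apply (S.6) to both terms, and discard the nonnegative $\iota(0+)$. We obtain
$$\int_0^vj_{1,n}(x,0)\,dx+\int_0^vj_{2,n}(v,x)\,dx\le\frac nm\int_0^vJ.\tag{S.7}$$

Now let
$$\Psi=\varrho\int_0^tJ+\sum_l\omega_l\log(N+v_l)-\log(N+t).$$
Its partial derivatives in $t$ and $N$ vanish at $(t_*,N_*)$. Along our path these two quantities are continuous and monotone, so the Stieltjes chain rule gives $d\Psi=j_1\,dv_1+j_2\,dv_2$. At the start, $\Psi\to0$ because $N_*\ge N(0)>0$. At the end $t_*=v$, so $\Psi=\varrho\int_0^vJ$.

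Thus the lower limits in (S.5) already exhaust (S.7). Since the $j_l$ are bounded, $j_{1,n}(\cdot,0)\to j_1(\cdot,0)$ in $L_1(0,v)$ for every $v$. The Bayes error is monotone in $v$ and its limit is continuous, so convergence holds at every $v$. This proves the first assertion.

For the second, put $\tilde\xi=vPg/(v+N')$ and $\mu'=vN'/(v+N')$. Orthogonality gives $\mathrm E\|\tilde\xi-\hat\xi\|^2/m\to\omega(\mu'-\mu)$. Lemma S.1 gives $\xi^\top(\xi-\tilde\xi)/m\to\omega\mu'$ in probability. Let $N'\to N_*$. Bounded Gaussian moments upgrade the resulting convergence in probability to $L_2$. ∎

## S.4 Lower bounds

Rotate so that $u=e_p$. If $h>0$, fix $v\in(a^2,V)$. If $h=0$, take $v=a^2=V$.

Write $Z=QT$, where $Q$ is a uniform $m\times p$ matrix with orthonormal columns and $T$ is an independent upper triangular matrix. By Bartlett's decomposition, the entries of $T$ are independent, with $T_{jj}\sim\chi_{m-j+1}$ and standard normal entries above the diagonal. Let $T_*$ denote its first $p-1$ rows.

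### S.4.1 A least favourable prior

Put $B_p=a/\sqrt v$. For $j<p$, let $B_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{m-j+1}$, independently of everything else. Define
$$C_j=(1-B_j^2)^{1/2},\qquad \beta_{0,j}=\sqrt v\,B_j\prod_{k>j}C_k .$$

**Lemma S.3.** *Under this prior, $\|\beta_0\|^2\le v$ and $\Pr(\beta_0\in\mathcal B_0)\to1$. The vector $\gamma=T_*\beta_0$ is exactly $N(0,vI_{p-1})$ and is independent of*
$$S=T_*T_*^\top-\gamma\gamma^\top/v .$$
*Moreover, $S\succ0$, $\mathrm{tr}\,S^{-1}\to\bar\omega$ in $L_2$, and $\mathrm E\|mS^{-1}\|^2=O(1)$.*

*Proof.* We have $\beta_{0,p}=a$ and
$$\sum_{j<p}\beta_{0,j}^2=(v-a^2)\Big(1-\prod_{j<p}C_j^2\Big).$$
The product has law $\mathrm{Beta}(\nu/2,(p-1)/2)$ and tends to $1-\omega$. This proves the first sentence.

Append a zero column, indexed by $0$, to $T_*$. Let $\mathcal G_j$ be the plane rotation with $\mathcal G_je_0=B_je_j+C_je_0$ and $\mathcal G_je_j=C_je_j-B_je_0$. Multiply on the right by $\mathcal G_1\cdots\mathcal G_p$. Column $0$ of the result is $\gamma/\sqrt v$. If $T'$ denotes the other columns, then $S=T'T'^\top$.

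Row $j$ is unaffected by $\mathcal G_1,\dots,\mathcal G_{j-1}$. The rotation $\mathcal G_j$ puts $T_{jj}B_j$ in position $0$ and $T_{jj}C_j$ in position $j$. These are independent $N(0,1)$ and $\chi_{m-j}$ variables. The later rotations act on the standard normal vector in positions $0,j+1,\dots,p$, and are independent of it. Thus, given all later rows and all $B_k$ with $k>j$, the transformed row has independent entries with these same laws.

It follows that $\gamma$ has the stated law and is independent of $T'$. The first $p-1$ columns of $T'$ form a Bartlett factor with $m-1$ degrees of freedom. Its last column adds a positive rank-one term to $S$. This decreases the trace of the inverse by at most the norm of the unperturbed inverse, so (F1) completes the proof. ∎

### S.4.2 Removing the covariance

Triangular groups are a classical tool for minimax bounds (James and Stein, 1961; Giri and Kiefer, 1964). Our problem is not invariant under this group, because it involves the symmetric square root. We reach an invariant problem through a limit.

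**Lemma S.4.** *Under the prior above, with $y_i=(QT\beta_0)_i+\epsilon_i$,*
$$\mathcal R_n(\mathcal B_0)\ge\inf_{\hat\gamma}\mathrm E\|T^{-1}\hat\gamma(Q,y)-\beta_0\|^2-o(1),$$
*where the infimum is over bounded measurable functions.*

*Proof.* Given an estimator, replace it by $0$ when $\|X\hat b\|>6\sqrt{Vm}$. On the event $\|Z\|\le3\sqrt m$ this cannot increase the loss, so the worst risk rises by only $o(1)$. The loss is now bounded by $\bar L=2V+72Vm\|Z^+\|^2$, with $\mathrm E\bar L^2=O(1)$. By Lemma S.3, the worst risk is at least the prior average minus $o(1)$, uniformly in $\Sigma$ and in the estimator. For the rest of the proof, fix $n$.

Let $U$ be upper triangular with positive diagonal, and let $\Lambda=\mathrm{diag}(\vartheta,\vartheta^2,\dots,\vartheta^p)$. The polar decomposition satisfies
$$U\Lambda=O_\vartheta\Sigma_\vartheta^{1/2},\qquad O_\vartheta\to I\quad(\vartheta\to0).\tag{S.8}$$
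To see the limit, put $K=O_\vartheta^\top U$. Since $K\Lambda$ is symmetric positive definite, $K_{jj}>0$ and $K_{ij}=\vartheta^{i-j}K_{ji}\to0$ for $i>j$. Every limit point of $O_\vartheta^\top=KU^{-1}$ is therefore orthogonal and upper triangular with nonnegative diagonal. It must be $I$.

Use covariance $\Sigma_\vartheta$ and latent design $QTO_\vartheta$ in (1). Then
$$X=QTU\Lambda,\qquad y_i=(QTO_\vartheta\beta_0)_i+\epsilon_i,\qquad L=\|T^{-1}\hat\gamma-O_\vartheta\beta_0\|^2.$$
Here $\hat\gamma=Q^\top X\hat b$ is a function of $(Q,TU,y)$ with norm at most $6\sqrt{Vm}$.

Draw $U$ independently from a probability measure on the triangular group, and let $\vartheta\to0$. Translation of $f$ is continuous in total variation. Together with the bound $\bar L$, this lets us replace $O_\vartheta$ by $I$ in both $y$ and $L$, with an error tending to zero uniformly over such functions $\hat\gamma$.

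The triangular group is solvable, hence amenable. Thus it carries a sequence of probability measures for which the total variation distance between the laws of $TU$ and $U$ tends to zero for every fixed $T$ (Bondar and Milnes, 1981). Along this sequence we may replace $TU$ by $U$, again uniformly in $\hat\gamma$. Since $U$ is independent of the other variables, it cannot reduce the Bayes risk. ∎

### S.4.3 The lower bounds in Theorems 1 and 2(a)

Let $Q_*$ contain the first $p-1$ columns of $Q$. Since $QT\beta_0=Q_*\gamma+aT_{pp}Qe_p$, the estimator $\hat\gamma$ is a function of $(Q,T_{pp},Y)$, where $Y_i=(Q_*\gamma)_i+\epsilon_i$. This is model $(v,0)$ with $P=Q_*Q_*^\top$.

Suppose $\Delta\in\mathbb R^{p-1}$ is a function of $(Q_*,\gamma,\epsilon)$ such that:

1. $\mathrm E(\Delta\mid Q_*,Y)=0$;
2. $(\gamma,\Delta)$ is invariant in law under a common orthogonal transformation;
3. $\gamma^\top\Delta/p\to c_1>0$ in $L_2$, $\mathrm E\|\Delta\|^2/p\to c_2$, and $\mathrm E(\|\gamma\|^2\|\Delta\|^2)=O(p^2)$.

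Put $e=T^{-1}\hat\gamma-\beta_0$ and $\varphi=T_*^\top S^{-1}\Delta$. The vector $T_*e+\gamma$ consists of the first $p-1$ entries of $\hat\gamma$. By Lemma S.3, $S$ is independent of $(Q,T_{pp},\gamma,\epsilon)$. Property 1 and the definition of $S$ therefore give
$$\mathrm Ee^\top\varphi=-\mathrm E\gamma^\top S^{-1}\Delta,\qquad \|\varphi\|^2=\Delta^\top S^{-1}\Delta+(\gamma^\top S^{-1}\Delta)^2/v.$$
By (F2), $\gamma^\top S^{-1}\Delta\to c_1\bar\omega$ in $L_2$ and $\mathrm E\Delta^\top S^{-1}\Delta\to c_2\bar\omega$. The Cauchy–Schwarz inequality and Lemma S.4 yield
$$\liminf\mathcal R_n(\mathcal B_0)\ge\Big(\frac1v+\frac{c_2}{\bar\omega c_1^2}\Big)^{-1}.\tag{S.9}$$

For Theorem 1, take $\Delta=\gamma-\mathrm E(\gamma\mid Q_*,Y)=Q_*^\top(\xi-\hat\xi)$. Property 2 follows from the symmetry $(Q_*,\gamma)\mapsto(Q_*O^\top,O\gamma)$. Lemma S.2 gives property 3 with $c_1=c_2=\mu$. By (S.4), the right side of (S.9) is $R(\omega v)$. Let $v\to V$.

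For Theorem 2(a), take the negative posterior score $\Delta=\gamma/v+Q_*^\top\psi$, where $\psi_i=(f'/f)(\epsilon_i)$ for $i\le n$ and $\psi_i=0$ otherwise. Integration by parts gives property 1, and the same symmetry gives property 2. Independence of $\gamma$, $Q_*$ and $\psi$ gives property 3 with $c_1=1$ and $c_2=1/v+\varrho J(0)$. Substitute in (S.9) and let $v\to V$. Condition A3 was not used. ∎

## S.5 The upper bound in Theorem 1

Consider arbitrary sequences $\Sigma\succ0$ and $\beta_0\in\mathcal B_1$. Setting aside $n_0$ observations changes neither $\kappa$ nor $\omega$, so we keep the symbols $m,n$ for the rest.

Fix $\varepsilon>0$, and put $D_+^2=D^2+2\varepsilon^2$, $v=D_+^2/\omega$ and $\lambda=R(D_+^2)/D_+^2$. Tune (3) for model $(v,0)$. Use a grid of mesh $\varepsilon$ on $[-\sqrt V,\sqrt V]$ for $\alpha$, and a grid of mesh $\varepsilon'$ on $[0,\sqrt v]$ for $\tau$.

**i. The two conversions of the source.** Choose $\alpha$ within $\varepsilon$ of $u^\top\beta_0$. Then
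$$\|\beta_0\|^2-2(1-\omega)\alpha u^\top\beta_0+(1-\omega)\alpha^2\le D^2+\varepsilon^2.$$
With $e^{(0)}=\Sigma^{1/2}b^{(0)}-\beta_0$, the two parts of Proposition 1 give
$$\mathrm E\|e^{(0)}\|^2\le D^2+\varepsilon^2+o(1),\qquad \|Z\beta_0-Xb^{(1)}\|^2/m\le D^2+\varepsilon^2+o_P(1).\tag{S.10}$$

**ii. The correction.** Write $Z=QW^{1/2}$, where $W=Z^\top Z$ and $Q$ is uniform and independent of $W$. Both $b^{(0)}$ and $b^{(1)}$ are functions of $W$. Step 2 receives $Y_i=(Q\gamma')_i+\epsilon_i$, with
$$\gamma'=W^{1/2}(\beta_0-\Sigma^{1/2}b^{(1)})+\tau Q^\top\zeta .$$
Its error is $\Sigma^{1/2}b^{(2)}-\beta_0=Z^+(g-Q\gamma')$.

The vector $Q^\top\zeta$ is standard normal and independent of $(Q,W)$. By (S.10), we can choose a grid value $\tau$, depending only on $W$, such that $\|\gamma'\|/\sqrt m$ is within $2\varepsilon'$ of $D_+$ with probability tending to one. Then $Q$ is still uniform given $(W,\gamma')$.

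Let $\gamma=\sqrt v\,\chi_p\,\gamma'/\|\gamma'\|$, with an independent chi variable. Given $(W,\gamma')$, the pair $(QQ^\top,Q\gamma)$ has exactly the law of $(P,\xi)$ in model $(v,0)$. By the Lipschitz bound and (F1), replacing $\gamma'$ by $\gamma$ changes the error vector by at most $C\varepsilon'+o_P(1)$. The constant $C$ does not depend on $\varepsilon'$.

After this replacement the error is $W^{-1/2}Q^\top\eta$. By Lemma S.1, $\|Q^\top\eta\|^2/p\to N'$, and the component of $Q^\top\eta$ along $\gamma'$ is $o_P(\sqrt m)$. Its conditional law is invariant under orthogonal maps $O$ fixing $\gamma'$, because replacing $Q$ by $QO$ leaves $\eta$ unchanged. Hence (F1) and (F2) give
$$\|W^{-1/2}Q^\top\eta\|^2\to\bar\omega N',\qquad (e^{(0)})^\top W^{-1/2}Q^\top\eta\to0$$
in probability.

Let $L_{\min}$ be the smallest loss among the candidates. It is at most $V$, because $0$ is a candidate. We may therefore pass to expectations:
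$$\limsup\mathrm EL_{\min}\le\lambda^2D_+^2+(1-\lambda)^2\bar\omega N'+C'\varepsilon'.\tag{S.11}$$
By (S.4), the first two terms sum to $R(D_+^2)$ when $N'=N_*$.

**iii. Selection.** Condition on the candidates. By Chebyshev's inequality, with probability at least $1-O(n_0^{-1/2})$, every criterion in Step 4 is within $n_0^{-1/4}$ of
$$|\mathrm Ee^{\mathrm is_0\epsilon_1}|\,e^{-s_0^2L/2},$$
where $L$ is that candidate's loss. Since $L_{\min}\le V$, the selected loss is then at most $L_{\min}+o(1)$.

Every candidate has bounded risk, by Proposition 1, (F1) and $\|g\|\le C\sqrt m$. The conditional probability bound is uniform in the candidates, so the complementary event contributes $o(1)$ to the risk. Thus (S.11) also holds for the selected estimator.

Let $\varepsilon'\to0$, then $N'\to N_*$, then $\varepsilon\to0$. Together with Section S.4, this proves Theorem 1. ∎

## S.6 Remaining proofs

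**Corollary 1.** For (a), apply Theorem 1 with $(a,h)$ replaced by $(0,a)$ and by $(a,0)$. Equation (S.4) gives
$$\frac{R}{D^2}=1-\frac{R}{\bar\omega N(R)}.$$
This is nonincreasing in $D$ and tends to one as $D\to0$, which proves both comparisons.

For (b), let $t$ maximize $h^2-t^2+\omega(a+t)^2$ over $[-h,h]$. Then $t=\min\{h,\omega a/(1-\omega)\}$. The ball lies between the classes $\mathcal B_0$ and $\mathcal B_1$ with parameters $(a+t,\sqrt{h^2-t^2})$, so Theorem 1 applies. ∎

**Theorem 2(b).** The zero estimator gives the upper bound. For the lower bound, supply additional unlabelled observations so that $p/m\to\omega'<1$. Apply part (a) and let $\omega'\uparrow1$. ∎

**Theorem 2(c).** Take $u=e_p$ and $\Sigma^{-1/2}=I+\theta u^\top+u\theta^\top$, where $\theta_p=0$ and $|\theta_j|\le1/(2\sqrt p)$. The eigenvalues of $\Sigma$ lie in $[4/9,4]$. The coefficient of the raw predictors is $a(u+\theta)$, so
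$$L\ge\tfrac49\|\hat b-a(u+\theta)\|^2.$$
Put $E_j=e_ju^\top+ue_j^\top$. The Fisher information about $\theta_j$ in one predictor is $\frac12\|E_j\Sigma^{1/2}+\Sigma^{1/2}E_j\|_F^2\le16$. One response adds at most $4a^2J(0)$. Give the $\theta_j$, $j<p$, independent cosine-squared priors, each with information $4\pi^2p$. The van Trees inequality (Gill and Levit, 1995), summed over coordinates, gives
$$\mathrm EL\ge\frac49\cdot\frac{a^2(p-1)}{16m+4a^2J(0)n+4\pi^2p}.\qquad∎$$

**Remark 2.** Take $u=e_p$ and $\Sigma=\Lambda^2$. Applying (S.8) with $U=T$ shows that $\Sigma^{1/2}\hat\Sigma^{-1/2}\to\sqrt m\,T^{-1}$ as $\vartheta\to0$. By block inversion and (F1), the last coordinate of $\sqrt m\,T^{-1}e_p$ tends to $(1-\omega)^{-1/2}$ in probability. Its squared norm tends to $(1+\bar\omega)/(1-\omega)=(1-\omega)^{-2}$. Fatou's lemma gives the stated bound. ∎
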